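# FLATTEN THE SHAPE, PAY THE LOGARITHM: THE WIDTH PRICE OF SCALAR CONFORMAL CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simulator-trained conformal prediction learns one input-dependent shape and reuses it, rescaled by a calibrated scalar, at every coverage level and in every domain. We ask what this reuse costs in width, and which shape makes it cheapest. For multiplicative errors with unknown unimodal noise, we compute every shape's worst-case width ratio to the shortest valid intervals, and give the minimizer in closed form. The usual choice, the true noise scale, has a ratio $\rho$ that can approach the full range $e^L$ of that scale. The optimal shape has ratio at most $1+\log\rho$. With $K$ scalars and a sim-to-real log scale gap of oscillation $\omega$, the minimax ratio at every fixed level is exactly $e^\omega(1+L/K)$. With a faithful simulator and known noise, the minimax geometric-mean ratio over any window of levels is asymptotic to $e^{-H}L/K$, where $H$ is the entropy of the log noise. Logarithmic guarantees persist with finitely many unlabeled covariates and without the multiplicative model.

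## 1 INTRODUCTION

Conformal prediction (Vovk et al., 2005) makes the intervals $[h(x)\pm s\,q(x)]$ marginally valid for any positive shape $q$ by calibrating the scalar $s$. The SUIT framework (Anonymous, 2027) learns $q$ once in a simulator and uses it for all levels and domains. Its target is the simulated noise scale $\sigma(x)$, the right choice for conditional coverage. Its linear efficiency penalty changes that target only by a constant, which calibration removes, and none of its theorems bounds width.

The choice matters when the scale varies greatly. In SUIT's distinct-value application, errors span five orders of magnitude. The shortest valid intervals then change form with the level and the noise law, and no single shape can follow them exactly. This paper asks how closely one shape can follow them. Our contributions:

(i) **The optimal shape** (Theorem 1). We find the worst-case width price of every shape and an explicit minimizer. Over five orders of magnitude, the price of $\sigma$ can approach $10^5$, while that of the minimizer stays below $12.6$.

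(ii) **An exact minimax law** (Theorem 2). The price of calibrating $K$ scalars is $e^\omega(1+L/K)$. The level of the sim-to-real gap is free, simulated heteroscedasticity costs its logarithm, and unsimulated heteroscedasticity is paid in full.

(iii) **The sharp constant for known noise** (Theorem 3). The logarithm remains for Gaussian errors, a perfect simulator, and levels between 90% and 99%. Its coefficient is determined by an entropy. The lower bound rests on a conservation law for width (Proposition 1).

(iv) **Guarantees under weaker information** (Theorem 4, Corollary 2). A second explicit shape needs no multiplicative structure and tolerates estimation error.

## 2 PROBLEM SETUP AND RELATED WORK

### 2.1 Problem Setup

Fix a predictor $h$ and put $R=|Y-h(X)|$. Probabilities refer to the real environment. The simulator supplies a scale $\sigma=\sigma(X)$ with $\underline\sigma:=\operatorname{ess\,inf}\sigma>0$ and $\mathbb E\sigma<\infty$. Unless stated otherwise, two assumptions hold.

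**Assumption 1 (multiplicative errors).** $R=e^{\lambda(X)}\sigma(X)Z$, with $Z\perp X$ and $0\le\lambda\le\omega$.

**Assumption 2 (unimodality).** The cdf $F$ of $Z$ lies in the class $\mathcal U$ of cdfs with a bounded nonincreasing density $f$ on $[0,\infty)$.

Any global scale shift can be absorbed into $Z$, so $\omega$ bounds only the oscillation of the gap. Bounded errors in learning $\log\sigma$ can be absorbed into $\lambda$. Centered Gaussian, Laplace and Student errors satisfy Assumption 2.

A *band* is an integrable half-width $t(X)\ge0$, with coverage $\mathrm{Cov}(t)=\mathbb P(R\le t(X))$. A *shape* is a band with positive mean. At level $\tau=1-\alpha$, the oracle width is
$$W^*(\tau)=\inf\{\mathbb Et:\ \mathrm{Cov}(t)\ge\tau\}.$$
For shapes $\mathbf q=(q_1,\dots,q_K)$, let $W_{\mathbf q}(\tau)$ be the same infimum over the cone $\{\sum_ks_kq_k:s_k\ge0\}$, with $\inf\emptyset=\infty$. Per-stratum scalars are a special case. The *price* is
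$$\Pi_{\mathbf q}(\tau)=W_{\mathbf q}(\tau)/W^*(\tau).$$
Writing $\mathrm{Cov}_0$ for coverage when $\lambda\equiv0$, we have
$$\mathrm{Cov}(t)\le\mathrm{Cov}_0(t)\le\mathrm{Cov}(e^\omega t).\tag{1}$$
Throughout, $Q_A$ is the left-continuous quantile function of $A$, and logarithms are natural.

### 2.2 Related Work

**Normalized scores.** Scale-normalized residuals appear in Papadopoulos et al. (2002) and Lei et al. (2018). Dewolf et al. (2025) and Anonymous (2027) study their conditional coverage. Azizi (2026) observes numerically that a width-tuned scale is flatter than the true one. These works do not determine the price of reusing a shape.

**Shortest sets.** Conditional-density level sets are optimal under marginal coverage (Lei & Wasserman, 2014), but require the noise law. Kiyani et al. (2024) optimize length from real labels at a specified level. Vovk et al. (2016) study efficiency criteria that aggregate levels. Cotton (2026) and Zhang & Bates (2026) connect conformal prediction with mutual information.

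**Simultaneous optimization.** The closest mathematical work concerns fair allocation. Goel & Meyerson (2006) show that convex programs admit one solution within a logarithmic factor of optimal for all symmetric concave utilities. Goel et al. (2009) study the best such factor for a given instance. Theorem 1 reduces our problem to their Lorenz comparison and solves it explicitly. On finite uniform covariate spaces, that reduction and their result already give the order $O(1+L)$ for $K=1$, $\omega=0$. Gupta et al. (2023) study portfolios of several solutions for norm objectives. The weights $d\mu/\mu$ in Theorem 4 are familiar from online search (El-Yaniv et al., 2001).

To our knowledge, the reduction at a fixed coverage level, the exact values in Theorems 2 and 3, and the guarantee for input-dependent noise laws in Theorem 4 are new.

## 3 THE LORENZ SHAPE

### 3.1 Core construction

Let $G$ be the cdf of $\sigma(X)$. The function
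$$D(\mu)=\mathbb E(1-\mu\sigma)_+$$
is continuous and convex, and decreases strictly from $1$ to $0$ on $[0,1/\underline\sigma]$. Let $g:[0,1]\to[0,1/\underline\sigma]$ be its inverse, which is also convex and decreasing. The *Lorenz shape* is
$$q^\star=\sigma\cdot\frac{g(G(\sigma-))-g(G(\sigma))}{G(\sigma)-G(\sigma-)},\tag{2}$$
where the quotient means $-g'(G(\sigma))$ away from atoms. It is almost surely positive. The ratio $q^\star/\sigma$ is nonincreasing in $\sigma$, so noisy inputs are discounted. The formula involves neither $\tau$ nor $F$.

### 3.2 Three-step procedure

**Stage I: Scale.** Learn $\sigma$ in the simulator.

**Stage II: Flattening.** Compute (2). This uses the real covariate law and no labels. Corollary 2 gives a substitute based on a finite unlabeled sample.

**Stage III: Calibration.** Given $n$ i.i.d. real pairs, let $\hat s$ be the $k$-th smallest score $R_i/q^\star(X_i)$, where $k=\lceil(n+1)\tau\rceil\le n$. Output $[h(x)\pm\hat s\,q^\star(x)]$. As with any split conformal method, marginal validity needs neither assumption.

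## 4 THEORY: WHAT A REUSED SHAPE COSTS

### 4.1 The price of every shape

For integrable $A\ge0$, write $\Phi_A(p)=\int_0^{1-p}Q_A(u)\,du$.

**Theorem 1 (Optimal shape).** *Let $\omega=0$ and $\tau\in(0,1)$.*

*(a) The worst-case price of a shape does not depend on $\tau$:*
$$\rho(q):=\sup_{F\in\mathcal U}\Pi_q(\tau)=\mathbb Eq\cdot\sup_{0<p<1}\frac{g(p)}{\Phi_{q/\sigma}(p)}.$$

*(b) The shape $q^\star$ minimizes $\rho$, with $\rho(q^\star)=\mathbb Eq^\star=\int_0^\infty g(G(v))\,dv$. For every band $t$ and every $F\in\mathcal U$,*
$$\mathrm{Cov}_0\big((\mathbb Et)\,q^\star\big)\ge\mathrm{Cov}_0(t).\tag{3}$$

*(c) The true scale has $\rho(\sigma)=\mathbb E\sigma/\underline\sigma$, and*
$$\rho(q^\star)\le1+\log\rho(\sigma).$$

*Proof sketch.* Coverage is the mean of a concave function of $t/\sigma$, so comparing bands under all noise laws amounts to comparing the curves $\Phi_{t/\sigma}$. Their envelope over bands of mean one is $g$, and $q^\star$ is the cheapest shape that reaches it. See Appendix B.

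Because (3) holds at all levels at once, it also applies at the random level that calibration produces.

**Corollary 1 (Calibrated width).** *For any $\omega$, the realized coverage $\hat\tau=\mathrm{Cov}(\hat sq^\star)$ has law $\mathrm{Beta}(k,n+1-k)$, and almost surely*
$$\hat s\,\mathbb Eq^\star\le e^\omega\rho(q^\star)\,W^*(\hat\tau).$$

### 4.2 The exact minimax law

**Theorem 2 (Price of $K$ scalars).** *Let the covariate law be nonatomic. For all $L>0$, $\omega\ge0$, $K\ge1$ and $\tau\in(0,1)$,*
$$\boxed{\ \sup_{1\le\sigma\le e^L}\ \inf_{q_1,\dots,q_K}\ \sup_{0\le\lambda\le\omega,\ F\in\mathcal U}\ \Pi_{\mathbf q}(\tau)=e^\omega\Big(1+\frac LK\Big).\ }$$
*The value is the same if any $F\in\mathcal U$ is fixed in advance and the inner supremum is over $(\lambda,\tau)$. The upper bound is achieved by $K$ equal-width strata in $\log\sigma$, each with its own Lorenz shape.*

Thus serving all noise laws at one level costs exactly as much as serving all levels under one noise law. The scalars here may depend on the real law, so additional labels cannot overcome the lower bound. For $K>1$, the upper bound also uses the best scalars, which need not equalize coverage across strata. Appendix C gives the proof.

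### 4.3 Known noise and practical levels

The lower bound in Theorem 2 uses either small levels or widely spread noise mixtures. The next theorem uses neither.

**Theorem 3 (Entropy constant).** *Let the covariate law be nonatomic and $\omega=0$. Fix a noise law with $f$ continuous and strictly decreasing on $[0,\infty)$ and $\mathbb EZ<\infty$. Let $H=-\mathbb E\log(Zf(Z))$, the differential entropy of $\log Z$. For fixed $K$ and $0<a<b<1$, as $L\to\infty$,*
$$\sup_{1\le\sigma\le e^L}\ \inf_{q_1,\dots,q_K}\ \exp\Big\{\frac1{b-a}\int_a^b\log\Pi_{\mathbf q}(\tau)\,d\tau\Big\}=(1+o(1))\,e^{-H}\,\frac LK.$$

The constant does not depend on the window. With $\gamma$ denoting Euler's constant, it is $(\pi e^{1+\gamma})^{-1/2}\approx0.256$ for Gaussian errors and $e^{-1-\gamma}\approx0.207$ for Laplace errors. By contrast, $q=\sigma$ has price of order $e^L$ throughout the window when $\sigma=e^L$ with probability $(1-b)/2$ and $\sigma=1$ otherwise.

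The lower bound uses the following law, which needs neither assumption. Note that $Q_R(\tau)$ is the half-width of the best constant band.

**Proposition 1 (Conservation of width).** *For every law with $R>0$ almost surely and all shapes $q_1,\dots,q_K$,*
$$\int_0^1\frac{Q_R(\tau)}{W_{\mathbf q}(\tau)}\,d\tau\le K.$$

However well it is learned, one shape can therefore be ten times narrower than the constant band on at most a tenth of all levels.

*Proof sketch of Theorem 3.* When $\log\sigma$ is spread evenly across the window, the oracle gains a factor of about $e^{-H}L/(b-a)$ over the constant band. Proposition 1 limits the average gain of $K$ shapes to $K/(b-a)$. The matching shape is essentially the conditional probability, given $x$, that the oracle first covers the response at a level in the window. See Appendix D.

### 4.4 Beyond the multiplicative model

Replace Assumptions 1 and 2 by the following: given $X=x$, the residual has a nonincreasing density $f_x\le\bar\mu$, otherwise arbitrary. Put
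$$t_\mu(x)=\mathrm{Leb}\{r>0:f_x(r)\ge\mu\},\qquad w(\mu)=\mathbb Et_\mu.$$

**Theorem 4 (Input-dependent noise laws).** *Fix $0<\underline\mu<\bar\mu$ and $\varepsilon\ge0$. Let $\tilde w$ be measurable and positive on $[\underline\mu,\bar\mu)$, with $w(\mu)\le\tilde w(\mu)\le w(\mu)+\varepsilon/\mu$. Define*
$$q=\frac{t_{\underline\mu}}{\tilde w(\underline\mu)}+\int_{\underline\mu}^{\bar\mu}\frac{t_\mu}{\tilde w(\mu)}\,\frac{d\mu}{\mu}.$$
*Then, for all $\varepsilon<\tau\le\mathrm{Cov}(t_{\underline\mu})$,*
$$W_q(\tau-\varepsilon)\le\big(1+\log(\bar\mu/\underline\mu)\big)\,W^*(\tau).$$

**Corollary 2 (Finitely many unlabeled points).** *Return to Assumptions 1 and 2, with $1\le\sigma\le e^L$ and $L>0$. Let $\sigma_1,\dots,\sigma_m$ be the scales of i.i.d. real covariates, and put $\eta=\sqrt{\log(2/\delta)/(2m)}$. Define*
$$\hat A(v)=\frac1m\sum_i\sigma_i\mathbf 1\{\sigma_i\le v\}+2\eta v,\qquad \hat q=\sigma\Big[\frac1{\hat A(e^L)}+\int_\sigma^{e^L}\frac{dv}{v\hat A(v)}\Big].$$
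*With probability at least $1-\delta$, simultaneously for all $F$, $\lambda$ and $\tau\in(4\eta,1)$,*
$$W_{\hat q}(\tau-4\eta)\le e^\omega(1+L)\,W^*(\tau).$$

The slack $4\eta$ depends on neither $L$ nor the dimension. Both results are proved in Appendix E.

## 5 A WORKED EXAMPLE

Let $\omega=0$, and let $\sigma$ equal $1$, $100$ and $10^5$ with probabilities $0.90$, $0.08$ and $0.02$. Then $g(0.9)=0.08/8.9$ and $g(0.98)=0.02/2008.9$, so $q^\star\approx(1.10,\,11.2,\,49.8)$.

Table 1: Population mean half-widths under Gaussian errors (two significant digits), and worst-case prices from Theorem 1.

| Band | 80% | 95% | 99% | Price $\rho$ |
|---|---|---|---|---|
| Oracle for each level | 1.4 | 10 | 1,400 | – |
| Constant | 1.6 | 89 | 67,000 | 49.8 |
| True scale $\sigma$ | 2,600 | 3,900 | 5,200 | 2008.9 |
| Lorenz shape $q^\star$ | 4.0 | 23 | 3,900 | 2.88 |

These savings sacrifice conditional coverage. At 95%, the oracle gives the noisiest group no coverage and $q^\star$ gives it almost none, whereas $q=\sigma$ covers every group equally.

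## 6 CONCLUSION

One shape can serve every level and every unimodal noise law at a width price logarithmic in the range of the noise scale. We identified the optimal shape, the exact minimax price, and the sharp constant for known noise. For known noise and the worst level in a window, rather than the geometric mean, our results place the price between $(1-o(1))e^{-H}L/K$ and $1+L/K$. That constant remains open.

## A AUXILIARY TOOLS

The first lemma is the classical generalized Lorenz criterion (Shorrocks, 1983).

**Lemma 1.** *Let $A,A'\ge0$ be integrable.*

*(a) $\Phi_A(p)=\sup_{c\ge0}\{\mathbb E\min(A,c)-pc\}$ for $p\in[0,1]$.*

*(b) $\mathbb E[A;B]\ge\Phi_A(1-\mathbb P(B))$ for every event $B$.*

*(c) $\Phi_A\ge\Phi_{A'}$ on $(0,1)$ if and only if $\mathbb EF(A)\ge\mathbb EF(A')$ for all $F\in\mathcal U$.*

*Proof.* Splitting $\int_0^1\min(Q_A,c)$ at $1-p$ gives
$$\mathbb E\min(A,c)\le\Phi_A(p)+pc.$$
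For $p\in(0,1)$, equality holds at $c=Q_A(1-p)$. This proves (a), the endpoints being immediate. Part (b) follows from (a) and $\mathbb E\min(A,c)\le\mathbb E[A;B]+c\,\mathbb P(B^c)$.

For given $c$, equality in the display holds at $p=\mathbb P(A>c)$. Hence ordering the continuous curves $\Phi$ is equivalent to ordering all the means $\mathbb E\min(\cdot,c)$. Each $\min(z/c,1)$ belongs to $\mathcal U$, and each $F\in\mathcal U$ is a mixture of these under the probability measure $-c\,df(c)$. This proves (c). □

**Lemma 2 (Monotone coupling; Santambrogio, 2015, Section 2.2).** *For real random variables $A,B$ and convex $\varphi:\mathbb R\to[0,\infty)$,*
$$\int_0^1\varphi\big(Q_A(u)-Q_B(u)\big)\,du\le\mathbb E\varphi(A-B).$$

**Lemma 3 (Moving the level).** *Fix $\sigma,\lambda,F,\mathbf q$ and $r>0$. Suppose a band $t$ satisfies*
$$\mathrm{Cov}(t)>\sup\{\mathrm{Cov}(t'):t'\in\mathrm{cone}(\mathbf q),\ \mathbb Et'\le r\,\mathbb Et\}.$$
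*Then, for every $\tau\in(0,1)$, the supremum of $\Pi_{\mathbf q}(\tau)$ over three-component scale mixtures of $F$ is at least $r$.*

*Proof.* Write the two sides as $\tau_0+\delta$ and $\tau_0-\delta$. Put $\theta=\min(\tau,1-\tau)$, $c_1=\tau-\theta\tau_0$ and $c_2=1-\theta-c_1$. These weights are nonnegative. Consider
$$F_n(z)=c_1F(n^2z)+\theta F(z)+c_2F(z/n)\in\mathcal U.$$
Under $F_n$, the band $t+e^\omega\sigma/n$ has coverage at least
$$c_1F(n)+\theta(\tau_0+\delta)\longrightarrow\tau+\theta\delta.$$
Every $t'$ in the supremum has coverage at most
$$c_1+\theta(\tau_0-\delta)+\frac{f(0)\,r\,\mathbb Et}{n\underline\sigma}\longrightarrow\tau-\theta\delta.$$
For large $n$ the price is therefore at least $r\,\mathbb Et/(\mathbb Et+e^\omega\mathbb E\sigma/n)$. Since $\mathrm{Cov}(t)>0$ forces $\mathbb Et>0$, this tends to $r$. □

## B PROOF OF THEOREM 1 AND COROLLARY 1

*Step 1: the envelope.* Fix $p\in(0,1)$ and let $\mu=g(p)$. For all $z,c\ge0$,
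$$\min(z,c)\le\mu\sigma z+c(1-\mu\sigma)_+.$$
Indeed, if $\mu\sigma\le1$ the right side is a convex combination of $z$ and $c$, and otherwise it is at least $z$. Take $z=t/\sigma$ and use $D(\mu)=p$. Lemma 1(a) gives
$$\Phi_{t/\sigma}(p)\le g(p)\,\mathbb Et.\tag{4}$$
Equality holds for $t=c\,\sigma\mathbf 1\{\mu\sigma\le1\}$ with $c>0$, because the pointwise inequality is then an equality. This band has positive mean, since $D(\mu)>0$.

*Step 2: part (a).* Let $s_q=\sup_pg(p)/\Phi_{q/\sigma}(p)$. If $s_q<\infty$, then (4) and Lemma 1(c) show that $s_q(\mathbb Et)q$ covers at least as well as $t$, for every $t$ and $F$. Thus $\rho(q)\le s_q\mathbb Eq$.

Conversely, let $0<s<s_q$. The equality case of (4) provides $p$ and a band $t$ of mean one with $\Phi_{sq/\sigma}(p)<\Phi_{t/\sigma}(p)$. By Lemma 1(c), $\mathrm{Cov}(sq)<\mathrm{Cov}(t)$ for some $F$. Lemma 3 gives $\rho(q)\ge s\,\mathbb Eq$ at the prescribed level. Let $s\uparrow s_q$.

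*Step 3: part (b).* Given $\sigma$, draw $U$ uniformly from $[G(\sigma-),G(\sigma)]$. Then $U$ is uniform on $(0,1)$, the events $\{\sigma>v\}$ and $\{U>G(v)\}$ agree almost surely, and
$$q^\star/\sigma=\mathbb E[-g'(U)\mid\sigma].$$
Since $-g'$ is nonincreasing and $g(1)=0$, we have $\Phi_{-g'(U)}=g$. Conditional Jensen and Lemma 1(a) give $\Phi_{q^\star/\sigma}\ge g$. Hence $s_{q^\star}\le1$, and (3) follows. By Tonelli,
$$\rho(q^\star)\le\mathbb Eq^\star=\int_0^\infty\mathbb E[-g'(U);\sigma>v]\,dv=\int_0^\infty g(G(v))\,dv.$$
For any $q$ with $s_q<\infty$, the inequality $s_q\Phi_{q/\sigma}\ge g$ extends to $[0,1]$ by continuity. Lemma 1(b) then yields
$$\rho(q)=s_q\int_0^\infty\mathbb E[q/\sigma;\sigma>v]\,dv\ge\int_0^\infty g(G(v))\,dv.$$

*Step 4: part (c).* For $q=\sigma$, we have $\Phi_{q/\sigma}(p)=1-p$. Convexity and continuity give $\sup_pg(p)/(1-p)=g(0)=1/\underline\sigma$, so $\rho(\sigma)=\mathbb E\sigma/\underline\sigma$.

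For $v\ge\underline\sigma$, put $m(v)=\mathbb E\min(\sigma,v)$ and $\mu=(1-G(v))/m(v)$. Then $\mu v\le1$, so
$$D(\mu)\le\mathbb E[1-\mu\min(\sigma,v)]=G(v).$$
Thus $g(G(v))\le\mu=(\log m)'(v)$ almost everywhere. The integral in (b) is $1$ over $(0,\underline\sigma)$, and at most $\log(\mathbb E\sigma/\underline\sigma)$ over the remainder. □

*Proof of Corollary 1.* The score cdf $s\mapsto\mathrm{Cov}(sq^\star)$ is continuous, so $\hat\tau$ is a uniform order statistic and lies in $(0,1)$ almost surely. This cdf is also concave, hence strictly increasing while below one. If $\mathrm{Cov}(t)\ge\hat\tau$, then (1) and (3) give $\mathrm{Cov}(e^\omega(\mathbb Et)q^\star)\ge\hat\tau$. Hence $\hat s\le e^\omega\mathbb Et$. Take the infimum over $t$ and multiply by $\mathbb Eq^\star=\rho(q^\star)$. □

## C PROOF OF THEOREM 2

*Step 1: upper bound.* Divide $[0,L]$ into $K$ equal intervals. Let $S_k$ be the corresponding strata of $\log\sigma$, omitting null ones. Let $q_k$ be the Lorenz shape for the conditional law on $S_k$, extended by zero. Theorem 1 gives $\mathbb E[q_k\mid S_k]\le1+L/K$.

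For a band $t$, put $t'=e^\omega\sum_k\mathbb E[t\mid S_k]\,q_k$. Applying (3) within each stratum, and then (1), gives $\mathrm{Cov}(t')\ge\mathrm{Cov}(t)$ for every $F$ and $\lambda$. Also $\mathbb Et'\le e^\omega(1+L/K)\,\mathbb Et$.

*Step 2: a ladder of scales.* Fix $F\in\mathcal U$. Rescaling $Z$ leaves prices unchanged, so assume $f(0+)=1$. Then $F(z)\le z$, and $F(z)/z\to1$ as $z\downarrow0$. Fix an integer $J\ge K$ and set
$$\Delta=L/J,\qquad C_J=1+(J/K-1)(1-e^{-\Delta}).$$
Let $0<r<e^\omega C_J$. Choose $\eta\le1/2$, with $1/\eta$ an integer, so small that
$$2\eta+rK\eta+re^{-\omega}/C_J<F(\eta)/\eta.\tag{5}$$
Partition the covariate space into $A_0,\dots,A_J$ with probabilities $p_j\propto\eta^{-3j}$. Then $\sum_{i<j}p_i\le2\eta^3p_j$. Set $\sigma=e^{j\Delta}$ on $A_j$.

*Step 3: some rung is neglected.* Take any $K$ shapes, normalized so that $\mathbb Eq_k=1$. Define
$$u_k(j)=\sum_{i\ge j}e^{-(i-j)\Delta}\,\mathbb E[q_k;A_i],\qquad u=\min_j\max_ku_k(j).$$
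Some $k$ satisfies $u_k(j)\ge u$ for at least $J/K$ indices. Let $j_1$ be the first of them. Since $\mathbb E[q_k;A_i]=u_k(i)-e^{-\Delta}u_k(i+1)$, with $u_k(J+1)=0$,
$$1\ge\sum_{i\ge j_1}\mathbb E[q_k;A_i]=u_k(j_1)+(1-e^{-\Delta})\sum_{i>j_1}u_k(i)\ge uC_J.$$
So there is an index $j$ with $u_k(j)\le1/C_J$ for all $k$.

*Step 4: the real law.* Split $A_j$ into $1/\eta$ parts of equal probability. One part, $B$, satisfies $\sum_k\mathbb E[q_k;B]\le K\eta$. Put $\lambda=\omega\mathbf 1_{B^c}$ and $t=\eta\sigma\mathbf 1_B$. Then
$$\mathbb Et=\eta^2p_je^{j\Delta},\qquad\mathrm{Cov}(t)=\eta p_jF(\eta).$$
If $t'=\sum_ks_kq_k$ has mean $\sum_ks_k\le r\,\mathbb Et$, then $F(z)\le\min(z,1)$ gives
$$\begin{aligned}\mathrm{Cov}(t')&\le\sum_{i<j}p_i+e^{-j\Delta}\mathbb E[t';B]+e^{-\omega}\sum_{i\ge j}e^{-i\Delta}\mathbb E[t';A_i]\\&\le\eta^2p_j\big(2\eta+rK\eta+re^{-\omega}/C_J\big).\end{aligned}$$
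By (5), this bound is strictly below $\mathrm{Cov}(t)$. Under $F$, the price at level $\mathrm{Cov}(t)$ is therefore at least $r$. Lemma 3 transfers the bound to any prescribed $\tau$ when the noise law may vary. The scale $\sigma$ was chosen before the shapes, and $C_J\to1+L/K$. Both assertions follow. □

## D PROOF OF PROPOSITION 1 AND THEOREM 3

*Proof of Proposition 1.* For $\delta>0$, put $\bar q=\delta+\sum_kq_k/\mathbb Eq_k$ and $V=R/\bar q$. Every $t$ in the cone satisfies $t\le(\mathbb Et)\bar q$, so $W_{\mathbf q}(\tau)\ge Q_V(\tau)$. Apply Lemma 2 to $\log R$ and $\log V$, with $\varphi=\exp$:
$$\int_0^1\frac{Q_R}{W_{\mathbf q}}\le\int_0^1\frac{Q_R}{Q_V}\le\mathbb E\frac RV=K+\delta.$$
Let $\delta\downarrow0$. □

### D.1 The oracle bands

Rescale $Z$ so that $f(0)=1$, which leaves $H$ unchanged. Put
$$\ell=\log\sigma,\qquad N=-\log f(Z),\qquad I=N-\log Z,\qquad S=\ell+N.$$
We have $N\ge0$, and $I\ge0$ because $zf(z)\le1$. The maximum-entropy property of the exponential law gives $\mathbb EN\le1+\log\mathbb EZ$. A bounded density and a finite mean give $\mathbb E|\log Z|<\infty$. Thus $\mathbb EI=H<\infty$. The cdf of $S$ is continuous. Write $y_\tau=Q_S(\tau)$.

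Let $\zeta(u)=f^{-1}(e^{-u})$ for $u\ge0$, and $\zeta(u)=0$ otherwise. The band $T_y=\sigma\zeta(y-\ell)$ covers exactly on $\{S\le y\}$, up to a null set. It maximizes $F(t/\sigma)-e^{-y}t$ pointwise in $t\ge0$, so it is shortest at its own coverage. Integrating $e^S=\sigma/f(Z)$ against $f$ gives
$$W^*(\tau)=M(y_\tau),\qquad M(y):=\mathbb ET_y=\mathbb E[e^S;S\le y].\tag{6}$$
In particular, $M$ is continuous. With $\psi(u)=e^{-u}\zeta(u)$, define
$$\kappa(y):=e^{-y}M(y)=\mathbb E\psi(y-\ell)\le1.$$
We have $\int\psi=\int_0^1f^{-1}(v)\,dv=1$. Since $z^2f(z)\le2\mathbb EZ$, also $\psi(u)\le\sqrt{2\mathbb EZ}\,e^{-u/2}$.

Below, $p=b-a$, and $\langle\cdot\rangle$ denotes the average over $\tau\in(a,b)$.

### D.2 Lower bound

Give $\ell$ the law $a\delta_0+p\,\mathrm{Unif}[0,L]+(1-b)\delta_L$.

*Step 1: quantiles.* Let $A$ be independent of $\ell$, with a fixed integrable law. For fixed $\theta\in(0,1)$ and $c\in\mathbb R$,
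$$\mathbb P(\ell+A\le\theta L+c)=a+p\theta+\frac pL(c-\mathbb EA)+o(1/L).$$
For the atoms, this uses $\mathbb P(|A|>x)=o(1/x)$. For the uniform part, it uses dominated convergence for $c-A$ clipped to $[-\theta L,(1-\theta)L]$. Consequently,
$$Q_{\ell+A}(a+p\theta)=\theta L+\mathbb EA+o(1).$$
Taking $A=\log Z$ and $A=N$ shows that $\log Q_R(\tau)-y_\tau\to-H$ for each $\tau\in(a,b)$. Lemma 2 gives, for every $c\ge0$,
$$\int_0^1\big(|\log Q_R(\tau)-y_\tau|-c\big)_+\,d\tau\le\mathbb E(I-c)_+.$$
These differences are therefore uniformly integrable, and $\langle\log Q_R(\tau)-y_\tau\rangle\to-H$.

*Step 2: the oracle's gain.* For $4\log L\le y\le L$, the bounds on $\psi$ give $\kappa(y)\le p/L+O(L^{-2})$. Moreover,
$$\mathbb P(S\le4\log L)\le a+\frac{4\log L}L,\qquad\mathbb P(S\le L)\ge b-\frac{\mathbb EN}L.$$
So $y_\tau$ lies outside $[4\log L,L]$ on a subset of $(a,b)$ of measure $O(\log L/L)$. There we use $\kappa\le1$. It follows that $\langle\log\kappa(y_\tau)\rangle\le\log(p/L)+o(1)$. By (6) and Step 1,
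$$\langle\log(Q_R/W^*)\rangle\ge\log(L/p)-H-o(1).$$

*Step 3: conservation.* Proposition 1 and Jensen's inequality give $\langle\log(Q_R/W_{\mathbf q})\rangle\le\log(K/p)$ for every $\mathbf q$. Subtracting,
$$\inf_{\mathbf q}\langle\log\Pi_{\mathbf q}\rangle\ge\log(L/K)-H-o(1).$$

### D.3 Upper bound

**Lemma 4.** *Fix $F,a,b$. Consider any sequence of scales, each bounded above and away from zero, and numbers $\Lambda\to\infty$ with $\log(W^*(b)/W^*(a))\le\Lambda$. There are shapes $q$ with*
$$\limsup\big(\langle\log\Pi_q\rangle-\log\Lambda\big)\le-H.$$

*Proof. Step 1: the shape.* The event $\mathcal E=\{y_a<S\le y_b\}$ has probability $p$. Write $\mathbb P'$ and $\mathbb E'$ for conditioning on it. Put $\beta=\mathbb P(\mathcal E\mid X)$, $d=\frac14\log\Lambda$, $\varepsilon=e^{-d}$, and
$$q=(1-\varepsilon)\frac\beta p+\varepsilon\frac{T_{y_a}}{M(y_a)}.$$
Then $\mathbb Eq=1$. On $\mathcal E$, where $\beta>0$ almost surely, define
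$$V=\max\Big\{\frac{pR}{(1-\varepsilon)\beta},\ \frac{M(S)}\varepsilon\Big\}.$$
Let $s$ be the $u$-quantile of $V$ under $\mathbb P'$. Since $s\ge M(y_a)/\varepsilon$, the band $sq$ covers on $\{S\le y_a\}$. It also covers on $\mathcal E\cap\{V\le s\}$. Thus $W_q(a+pu)\le s$. Taking logarithms, integrating over $u$ and using (6),
$$\langle\log\Pi_q\rangle\le\mathbb E'\log\big(V/M(S)\big).$$
Put $\Xi=p/\kappa(S)$. Since $R=e^{S-I}$ and $\beta\le1$,
$$\frac V{M(S)}\le\frac{e^{-I}}{(1-\varepsilon)\beta}\max\{\Xi,e^{I+d}\}\le\frac{e^{-I}}{(1-\varepsilon)\beta}\,(\Xi+\sqrt\Lambda)\,e^{(I-d)_+}.$$
As $\mathbb E'(I-d)_+\le\mathbb E(I-d)_+/p\to0$, we obtain
$$\langle\log\Pi_q\rangle-\log\Lambda\le-\mathbb E'I+\frac{\mathbb E[-\beta\log\beta]}p+\mathbb E'\log\frac{\Xi+\sqrt\Lambda}\Lambda+o(1).\tag{7}$$

*Step 2: the last expectation.* By (6) and continuity of $M$,
$$\mathbb E'\Xi=\int_{y_a}^{y_b}\frac{dM}M=\log\frac{W^*(b)}{W^*(a)}\le\Lambda.$$
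Let $\delta=\mathbb P'(\Xi\le\sqrt\Lambda)$. On that event, the last logarithm in (7) is at most $\log(2/\sqrt\Lambda)$. Elsewhere use $\log x\le x-1$. This gives
$$\mathbb E'\log\frac{\Xi+\sqrt\Lambda}\Lambda\le\Lambda^{-1/2}-\delta\log\frac{\sqrt\Lambda}{2e}.\tag{8}$$
It suffices to consider subsequences along which $\delta$ converges. The first two terms on the right of (7) sum to at most $1/(ep)$. If $\delta$ has a positive limit, (8) therefore sends that side to $-\infty$. So assume $\delta\to0$.

*Step 3: the covariate nearly determines $\mathcal E$.* For any $y_0$ and $y\in(y_0,y_0+d]$, equation (6) gives
$$\kappa(y)\ge e^{-d}m(y),\qquad m(y):=\mathbb P(y_0<S\le y).$$
If $S$ lies in this interval and $\Xi>\sqrt\Lambda$, then $m(S)<\Lambda^{-1/4}$. The event $\{S>y_0,\ m(S)<\Lambda^{-1/4}\}$ has probability at most $\Lambda^{-1/4}$. Hence
$$\mathbb P(\mathcal E,\ y_0<S\le y_0+d)\le\delta+\Lambda^{-1/4}.$$
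Let $\mathcal E_0=\{y_a<\ell\le y_b-d\}$, an event determined by $X$. When $N\le d$, the event $\mathcal E_0$ implies $\mathcal E$, and $\mathcal E\setminus\mathcal E_0$ forces $S\in(y_a,y_a+d]\cup(y_b-d,y_b]$. Thus
$$\mathbb P(\mathcal E\triangle\mathcal E_0)\le\mathbb P(N>d)+2\delta+2\Lambda^{-1/4}\to0.$$
The variable $I$ has a fixed integrable law and is independent of $\mathcal E_0$, so $\mathbb E'I\to H$. Also $\mathbb E|\beta-\mathbf 1_{\mathcal E_0}|\to0$. The function $-x\log x$ is continuous on $[0,1]$ and vanishes at both ends, so $\mathbb E[-\beta\log\beta]\to0$. Substituting these limits and (8) into (7) proves the lemma. □

To finish Theorem 3, take any sequence of scales with $1\le\sigma\le e^L$ and $L\to\infty$. Split the window into $K$ equal parts at $a=a_0<\dots<a_K=b$. Apply Lemma 4 to the $k$-th part with
$$\Lambda_k=\sqrt L+\log\big(W^*(a_k)/W^*(a_{k-1})\big).$$
Since $W^*(a)\ge a$ and $W^*(b)\le e^LF^{-1}(b)$, we have $\sum_k\Lambda_k\le L+o(L)$. By concavity of the logarithm, the resulting $K$ shapes satisfy
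$$\langle\log\Pi_{\mathbf q}\rangle\le\frac1K\sum_k\log\Lambda_k-H+o(1)\le\log(L/K)-H+o(1).$$
The sequence was arbitrary, so the bound is uniform in $\sigma$. □

## E PROOF OF THEOREM 4 AND COROLLARY 2

*Proof of Theorem 4.* Since $w\le\tilde w$, we have $\mathbb Eq\le1+\log(\bar\mu/\underline\mu)$. The band $t_{\underline\mu}$ is feasible at every stated level. It therefore suffices to show that every band $t$ with $0<B:=\mathbb Et\le w(\underline\mu)$ satisfies
$$\mathrm{Cov}(Bq)\ge\mathrm{Cov}(t)-\varepsilon.\tag{9}$$

Take right-continuous densities, and put
$$\xi=f_X(Bq(X)),\qquad c=\mathrm{Cov}(Bq)-B\,\mathbb E[\xi q].$$
The conditional cdfs are concave, so $\mathrm{Cov}(t')\le c+\mathbb E[\xi t']$ for every band $t'$. Taking $t'=0$ shows $c\ge0$. Define
$$\mu_0=\big(\mathrm{Cov}(t)-\varepsilon-c\big)/B\le\bar\mu.$$
Then (9) is equivalent to $\mathbb E[\xi q]\ge\mu_0$.

The band $t_\mu$ maximizes $\mathrm{Cov}(t')-\mu\,\mathbb Et'$, by pointwise maximization. Hence, for $\mu\in[\underline\mu,\bar\mu)$,
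$$\begin{aligned}\mathbb E[\xi t_\mu]&\ge\mathrm{Cov}(t_\mu)-c\\&\ge\mathrm{Cov}(t)-\mu B+\mu w(\mu)-c\\&\ge\mu\tilde w(\mu)+(\mu_0-\mu)B.\end{aligned}$$
If $\mu_0\ge\underline\mu$, discard the nonnegative part of the integral defining $q$ above $\mu_0$. This gives
$$\mathbb E[\xi q]\ge\underline\mu+\int_{\underline\mu}^{\mu_0}d\mu=\mu_0.$$
If $\mu_0<\underline\mu$, then $B\le\tilde w(\underline\mu)$ gives $\mathbb E[\xi t_{\underline\mu}]\ge\mu_0\tilde w(\underline\mu)$, so the first term of $q$ suffices. □

*Proof of Corollary 2.* The empirical cdf $\hat G$ of the $\sigma_i$ satisfies $\mathbb P(\|\hat G-G\|_\infty>\eta)\le2e^{-2m\eta^2}=\delta$ (Massart, 1990). Work on the complementary event. Since
$$A(v):=\mathbb E[\sigma;\sigma\le v]=\int_0^v\big(G(v)-G(u)\big)\,du,$$
and likewise for the empirical law, we have $A(v)\le\hat A(v)\le A(v)+4\eta v$ for all $v$.

First take $\lambda=0$ and $Z$ uniform on $[0,1]$. Then $t_\mu=\sigma\mathbf 1\{\sigma\le1/\mu\}$. With $\underline\mu=e^{-L}$, $\bar\mu=1$, $\tilde w(\mu)=\hat A(1/\mu)$ and $\varepsilon=4\eta$, the shape of Theorem 4 is $\hat q$. Apply (9) to $\min(t,\sigma)$, whose mean is at most both $\mathbb Et$ and $w(\underline\mu)$. For every band $t$, this gives
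$$\mathbb E\min\big((\mathbb Et)\hat q/\sigma,\,1\big)\ge\mathbb E\min(t/\sigma,\,1)-4\eta.$$
Replace $t$ by $t/c$ and average over the mixture representation of $F$ in Lemma 1. We obtain $\mathrm{Cov}_0((\mathbb Et)\hat q)\ge\mathrm{Cov}_0(t)-4\eta$ for every $F\in\mathcal U$. Inequality (1) and $\mathbb E\hat q\le1+L$ complete the proof. □
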